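# How Many Items Does It Take to Learn from a Learning User?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that sees only the pairwise choices of a learning user can achieve regret $\tilde O(T^{1/2+\gamma})$ on a smooth continuous item set, where $\gamma$ measures how slowly the user learns (Yao et al., 2022). Actual catalogs are finite. We determine the exact minimax regret exponent for a catalog of $K=T^\kappa$ random items from the unit ball, for every $\kappa>0$, every $\gamma\in[0,1/2)$ and every fixed dimension $d\ge2$. Regret falls as the catalog grows, and then almost stalls. For $\gamma=0$ and large $d$ it stalls near $T^{4/7}$, and reaching $\sqrt T$ takes $T^{(d^2-1)/(8d-2)}$ items. We also show that $\epsilon_0=T^{-1/3+2\gamma/3}$ is the sharp threshold for attaining the rate $T^{1/2+\gamma}$ on every finite $\epsilon_0$-cover of the ball.

## 1 Introduction

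People often discover what they like by consuming what is recommended to them. Yao et al. (2022) model this with a user whose estimate of a linear utility is reliable only in directions she has experienced. The system shows her two items per round and observes which one she takes. Their algorithm, RAES, first exposes her to diverse items and then commits to its best guess. It has regret $\tilde O(T^{1/2+\gamma})$, and they ask what the best possible regret is for each $\gamma$.

Their motivation is a catalog that is very large but finite. They treat it as an approximation of a continuous set, asking that it be an $\epsilon_0$-cover with $\epsilon_0=O(T^{-1/4+\gamma/2})$. Such a cover has $T^{\Omega(d)}$ items. One might expect this requirement to be removable, since a smaller catalog makes an ordinary bandit problem no harder.

We show that it is not removable, even for typical catalogs. Suppose two items compete for first place. The user can rank them only after consuming both many times, which is affordable only if their utilities are close. But her choice between them does not say how close they are. The system must measure the gap using *other* items, and these help only if the user can evaluate them accurately.

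We make two contributions. First, we find the density at which every cover of the ball admits regret $\tilde O(T^{1/2+\gamma})$. It is finer than the density proposed for RAES: for $\gamma=0$, a $T^{-1/4}$-cover can force regret $T^{13/24-o(1)}$. Second, and mainly, we prove matching upper and lower bounds for almost every catalog of $T^\kappa$ items. For $\gamma=0$ the minimax regret is $T^{\rho^*+o(1)}$, where

$$\rho^*=\max\Big\{\frac12,\ \ \frac23-\frac{(2d+3)\kappa}{3(d+1)},\ \ \frac{4d-6}{7d-11}-\frac{(4d-1)\kappa}{(7d-11)(d+1)}\Big\}.\tag{1}$$

## 2 Related Work

The closest line of work concerns users who learn. Besides RAES, Yao et al. (2022) give an $\Omega(d\sqrt T)$ lower bound on a hypercube. Cheng et al. (2024) prove an $\Omega(d\max\{\sqrt T,T^\rho\})$ bound for dueling bandits with corruption of size $t^{\rho-1}$, and present it as establishing the tightness of RAES in $T$. In their model the permitted error depends on time alone, and a stochastic link function conveys the size of utility differences. We keep the original model, where the error depends on what was consumed, and find exponents above, equal to and below $1/2+\gamma$. Learning agents are also studied by Liu and Ratliff (2024), whose principal can pay the agent, and by Abdel Sadek et al. (2026), whose observer is passive.

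A second line concerns ordinal information. Maran et al. (2024) show that seeing only a ranking of the arms rules out logarithmic instance-dependent regret. Our hard user is indifferent to evidence while her confidence intervals overlap, an idea from Yao et al. (2021) that is related to the imprecise comparisons of Ajtai et al. (2016). A contrast between the ordinal resolution of structured and of random point sets appears in Ellenberg and Jain (2019). Here the resolution also depends on what the user has consumed.

Finally, we borrow from linear bandits. The observation that low regret limits exploration on a curved set is due to Rusmevichientong and Tsitsiklis (2010), and we use the barycentric spanners of Awerbuch and Kleinberg (2008). The exponents $2/3$ and $4/7$ are those of bandits with two and three batches (Perchet et al., 2016; Gao et al., 2019). Our system is fully adaptive, and these exponents arise from the geometry of the catalog.

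## 3 The Problem of System-User Learning on a Finite Catalog

The catalog $\mathcal A$ is a finite subset of the unit ball $\mathbb B\subset\mathbb R^d$. Item $x$ has utility $\theta_*^\top x$, where $\theta_*$ is an unknown unit vector. Each round $t\le T$ proceeds as follows.

1. The system displays $(a_{0,t},a_{1,t})\in\mathcal A^2$.
2. The user takes an item $a_t$ maximizing the index $\theta_t^\top a_{i,t}+\beta_t^{(i)}\|a_{i,t}\|_{V_t^{-1}}$, where $V_t=I+\sum_{j<t}a_ja_j^\top$.
3. The user observes $\theta_*^\top a_t$ plus $\sigma$-sub-Gaussian noise. The system observes only her choice.

The estimate $\theta_t$ is a function of her past observations. She is *$(c,\gamma)$-rational* if $|\beta_t^{(i)}|\le ct^\gamma$ and, with probability at least $1-1/T$,

$$\|\theta_t-\theta_*\|_{V_t}\le ct^\gamma\quad\text{for all }t\le T.\tag{2}$$

This is the model of Yao et al. (2022) with $V_0=I$ and the confidence factor absorbed into $c$. The coefficients $\beta_t^{(i)}$ are arbitrary. In particular they may depend on the displayed pair, as the analysis of RAES permits.

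The *gap* of $x$ is $\theta_*^\top(a_*-x)$, where $a_*$ is a best item. The regret is the sum of the gaps of all $2T$ displayed items. We write $\mathcal R(\mathcal A)$ for the minimax expected regret. The minimum is over randomized systems that know $\mathcal A,T,c,\gamma$, and the maximum is over $\theta_*$ and rational users.

**Notation.** We fix $d\ge2$, $\sigma\ge0$ and $\gamma\in[0,1/2)$, take $T$ large, and put

$$\alpha=\tfrac12-\gamma .$$

We write $X\lesssim Y$ if $X\le(\log T)^CY$, and $X\ll Y$ if $X\le T^{-\eta}Y$, for constants $C,\eta>0$ independent of $T$. "With high probability" means with probability tending to one. We assume $4+4\sigma\sqrt{3d\log T}\le c\lesssim1$.

### 3.1 Modeling a Habitual User

Let $\hat\theta_t$ be the ridge regression estimate with regularizer $1$. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/T$,

$$\|\hat\theta_t-\theta_*\|_{V_t}\le1+\sigma\sqrt{d\log(T(T+1))}\le c/4\quad\text{for all }t\le T.\tag{3}$$

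A *habitual user* takes $\theta_t=\hat\theta_t$ and has a fixed ranking of the catalog, her habit. She gives coefficient $+ct^\gamma$ to the displayed item that her habit prefers and $-ct^\gamma$ to the other, breaking ties by habit. Thus she departs from habit only when the two confidence intervals are disjoint. She is rational for every $\theta_*$.

## 4 The Limits of System Learning on Finite Catalogs

### 4.1 Preliminaries on Hidden Reversals

To *train* the user on $x$ is to display $(x,x)$. After $m$ such rounds, $\|x\|_{V_t^{-1}}\le m^{-1/2}$. Define

$$U_t(x,y)=t^\gamma\big(\|x\|_{V_t^{-1}}+\|y\|_{V_t^{-1}}\big).$$

By Cauchy–Schwarz, on the event (2),

$$\text{every rational user takes }x\text{ over }y\text{ if }\ \theta_*^\top(x-y)>2c\,U_t(x,y).\tag{4}$$

For the converse direction, fix a budget $R\ge1$ and unit vectors $\theta,\theta'$ with gap functions $\Delta,\Delta'$. A history $a_1,\dots,a_{t-1}$ is *cheap* if $\sum_j\Delta(a_j)\le R$. A pair $(x,y)$ is *reversed* if $\theta^\top(x-y)\ge0>\theta'^\top(x-y)$. It is *hidden at time $t$* if $\theta'^\top(y-x)\le U_t(x,y)$ after every cheap history.

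**Lemma 1.** *Suppose $\max\{\Delta(x),\Delta'(x)\}\ge R/T$ for every item, and every reversed pair is hidden at all times $t\le T$. Then $\mathcal R(\mathcal A)\ge R/4$.*

The proof, in Appendix A, uses a single habitual user whom the system may know. Against a deterministic system such as RAES, her coefficient sequences can be fixed in advance.

### 4.2 Warm-up: How Dense Must a Cover Be?

**Technical Highlight I: Measuring a gap before resolving it.** Suppose the system aims at regret $R=T^\rho$. Separating two contenders to accuracy $R/T$ takes $(T/R)^{1/\alpha}$ rounds of training. So it must show both for $n=\min\{T,(T/R)^{1/\alpha}\}$ rounds, and it can afford this only when their utilities differ by at most

$$g=R/n=T^{-h(\rho)},\qquad h(\rho)=\min\{1,(1-\rho)/\alpha\}-\rho .\tag{5}$$

To detect a larger gap it needs a *yardstick*: a second pair of items whose order flips when the gap reaches about $g$. An $\epsilon_0$-cover, meaning a catalog with an item within $\epsilon_0$ of every point of $\mathbb B$, need not contain a yardstick for gaps below $\epsilon_0^{3/2}$.

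**Theorem 2.** *Let $\epsilon_0=T^{-\nu}$ with $\nu>0$.*

1. *If $\nu\ge(1-2\gamma)/3$, every finite $\epsilon_0$-cover satisfies $\mathcal R(\mathcal A)\lesssim T^{1/2+\gamma}$.*
2. *If $\nu<(1-2\gamma)/3$, some finite $\epsilon_0$-cover satisfies $\mathcal R(\mathcal A)\ge T^{\rho_\nu-o(1)}$, where*
$$\rho_\nu=\frac{1-3\alpha\nu/2}{1+\alpha}>\frac12+\gamma .$$

The proof is in Appendix B. For $\gamma=0$, part 2 holds even for a myopic user, whose coefficients are all zero.

The regret theorem for RAES takes $\nu=(1-2\gamma)/4$. It also assumes that the item set contains a ball and has a Lipschitz best-item map, which no finite catalog does. Theorem 2 therefore does not contradict its literal statement. It shows that if those two assumptions are placed on the continuous set being covered, no algorithm achieves the stated rate at that density.

### 4.3 Optimal Learning on a Random Catalog

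Now let $\mathcal A$ consist of $K=\lceil T^\kappa\rceil$ independent uniform points of $\mathbb B$. Put

$$\lambda=\kappa/(d+1),\qquad \ell=T^{-\lambda}.$$

Contenders for first place are about $\ell$ apart, so a gap $g$ corresponds to rotating $\theta_*$ by an angle $g/\ell$.

**Technical Highlight II: Yardsticks that the user can read.** The $K^2$ pairs of a random catalog resolve angles down to $K^{-2}$. However, the budget pays for only $R$ rounds of training on poor items, which makes a typical comparison accurate to $R^{-\alpha}$. Training on the two contenders is much cheaper, but it teaches the user only about the plane they span. A finer yardstick must have *both* its items near that plane. About $Ks^{d-2}$ items lie within distance $s$ of it, and this is how the dimension enters the exponent.

With $h=h(\rho)$, these considerations give three conditions:

- **(C1)** $h\le\lambda+2\kappa$. A yardstick exists.
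- **(C2)** $h\le\lambda+\alpha\rho$. General training makes it readable.
- **(C3)** $\rho\ge1-\alpha$ and $h+(d-2)(h/\alpha-\rho-2\lambda)\le\lambda+2\kappa$. Training on the contenders makes one readable.

**Definition 3.** An exponent $\rho$ is *feasible* if $\rho\ge1/(1+2\alpha)$, (C1) holds, and at least one of (C2) and (C3) holds. Let $\rho^*$ be the least feasible exponent.

The feasible set is closed and contains $1/(1+\alpha)$, where $h=0$. Hence $\rho^*$ exists and $h(\rho^*)\ge0$.

> **Algorithm 1: Yardstick Elimination**
>
> Set $\rho=\rho^*$, $R=T^\rho$, $g=T^{-h(\rho)}$, $n=R/g$ and $t_1=g^{-1/\alpha}$. Stop when round $T$ ends.
>
> 1. *Calibrate.* Train on $d$ nearly orthonormal items for $\lceil R\rceil$ rounds each, and locate $\theta_*$ in a small ball (Lemma 8). Let $S$ be the set of items that are best for some unit vector in that ball. If $\alpha\rho\le\lambda$, commit to any item of $S$.
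> 2. *Measure.* If (C2) fails, run phases $m=\lceil R\rceil,2\lceil R\rceil,4\lceil R\rceil,\dots$, ending with the first $m\ge t_1$. In each phase, train on every item of $S$ for $m$ rounds. Then test every ordered pair of $S$ with a yardstick (Lemma 11) and delete the rejected items.
> 3. *Resolve.* Train on every item of $S$ for $\lceil n\rceil$ rounds, run a knockout tournament on $S$, and commit to the winner.

**Theorem 4.** *With high probability over the catalog, Algorithm 1 has expected regret $\lesssim T^{\rho^*}$ for all $\theta_*$ and all rational users.*

The proof is in Appendix C.

### 4.4 A Matching Regret Lower Bound

**Theorem 5.** *For every fixed $0<\rho<\rho^*$, with high probability over the catalog, $\mathcal R(\mathcal A)\ge T^\rho/4$. Consequently $\log\mathcal R(\mathcal A)/\log T\to\rho^*$ in probability.*

**Corollary 6.**

1. *For $\gamma=0$, the exponent $\rho^*$ is given by (1).*
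2. *We have $\rho^*\le\frac12+\gamma$ if and only if*
$$\kappa\ge\kappa_c:=(d+1)\,\alpha\,\max\Big\{\frac1{2d+3},\ \min\Big\{\alpha,\frac{d-1}{4d-1}\Big\}\Big\}.$$
*Moreover, $\rho^*=\frac12+\gamma$ whenever $\kappa_c\le\kappa\le(d+1)\alpha^2$.*
3. *For fixed $\kappa$,*
$$\lim_{d\to\infty}\rho^*=\max\Big\{\frac{1-2\alpha\kappa}{1+\alpha},\ \frac1{1+\alpha+\alpha^2}\Big\}.$$

Both are proved in Appendix D. For every $\gamma$, a typical catalog thus needs $T^{\Theta(d)}$ items before any system can match the rate of RAES. For $\gamma=0$ and large $d$, the regret behaves like $(T/K)^{2/3}$ until $K\approx T^{1/7}$ and then stays near $T^{4/7}$. With $d=20$, for example, the exponent is $0.598$ at $\kappa=0.1$, $0.568$ at $\kappa=0.2$ and $0.544$ at $\kappa=1$. It reaches $1/2$ only at $\kappa\approx2.53$.

## 5 Conclusion

When the user is learning, inferior items are the system's means of measuring how far apart the best items are. We have determined what this costs on typical finite catalogs, and how dense an arbitrary cover must be to recover the rate $T^{1/2+\gamma}$. Our bounds identify exponents for fixed $d$, and their logarithmic factors depend on $d$. Against randomized systems, Theorem 5 uses coefficients that depend on the displayed pair. The exact exponent when the coefficients must be fixed in advance and the system may randomize remains open.

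# Appendix

For a unit vector $\theta$, define the cap $C(\theta,r)=\{x\in\mathbb B:\theta^\top x\ge1-r^2\}$. Its volume is $\Theta(r^{d+1})$ for $r\le1$. The identity $2(1-\theta^\top x)=\|x-\theta\|^2+1-\|x\|^2$ gives

$$\|x-\theta\|^2\le2(1-\theta^\top x),\qquad C(\theta,r)\subseteq C(\theta',r+\|\theta-\theta'\|).\tag{6}$$

We often use $\|x\|_{V^{-1}}\ge|f^\top x|/\|f\|_V$. In upper bounds we assume (2), since its failure adds at most $4$ to the expected regret.

## A Omitted Proofs in Section 4.1

**Proof of Lemma 1.** Take a habitual user whose habit ranks items by $\theta$. Suppose (3) holds and her habit prefers $x$ to $y$. The index of $x$ exceeds that of $y$ by at least

$$\theta_*^\top(x-y)+(ct^\gamma-c/4)\big(\|x\|_{V_t^{-1}}+\|y\|_{V_t^{-1}}\big)\ \ge\ \theta_*^\top(x-y)+U_t(x,y).$$

So she follows her habit if $\theta_*=\theta$. She also does so if $\theta_*=\theta'$ and the history is cheap.

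For each value of the system's random seed, consider the *nominal run*, in which every answer follows the habit. Its regrets under $\theta$ and $\theta'$ sum to at least $2R$. Let $E$ be the event that its regret under $\theta$ exceeds $R$.

If $\theta_*=\theta$ and (3) holds, the actual run is the nominal one. The expected regret is therefore at least $R(\Pr E-1/T)$. Outside $E$, every nominal history is cheap. By induction on $t$, the actual run under $\theta'$ is then nominal on (3), and the expected regret under $\theta'$ is at least $R(1-\Pr E-1/T)$. The larger of these two bounds is at least $R/4$.

For a deterministic system there is only one nominal run, so its coefficients can be fixed beforehand. ∎

We always apply Lemma 1 to

$$\theta=\sqrt{1-w^2}\,\theta_0+wv,\qquad\theta'=\sqrt{1-w'^2}\,\theta_0-w'v,\tag{7}$$

where $\theta_0,v$ are orthonormal and $0<w'\le w\le1/2$. For a reversed pair, put $z=x-y$. Then

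$$-\frac{w\,v^\top z}{\sqrt{1-w^2}}\le\theta_0^\top z<\frac{w'\,v^\top z}{\sqrt{1-w'^2}},$$

and therefore

$$0<v^\top z\le2,\qquad|\theta_0^\top z|\le2w\,v^\top z,\qquad\theta'^\top(y-x)\le3w\,v^\top z.\tag{8}$$

Since $U_t(x,y)\ge t^\gamma v^\top z/\|v\|_{V_t}$, all reversed pairs are hidden at time $t$ if every cheap history satisfies

$$3w\,t^{-\gamma}\|v\|_{V_t}\le1.\tag{9}$$

An *edge at scale $\ell\ll1$* consists of items $a,b$ and a unit vector $\theta_0$ such that

$$\theta_0^\top a=\theta_0^\top b,\quad1-\theta_0^\top a\lesssim\ell^2,\quad\|a-b\|\gtrsim\ell,\quad\theta_0^\top(a-x)\gtrsim\ell^2\ \text{ for all }x\in\mathcal A\setminus\{a,b\}.$$

By (6), $a$ and $b$ are within $\lesssim\ell$ of $\theta_0$.

**Lemma 7.** *Given such an edge, let $R=T^\rho$ and $g=T^{-h'}$, where $h'<h(\rho)$ and $g\ll\ell^2$. In (7) take*

$$v=\frac{a-b}{\|a-b\|},\qquad w=\frac g{\|a-b\|},\qquad w'=\frac{R/T}{\|a-b\|}.$$

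1. *Every item has $\max\{\Delta,\Delta'\}\ge R/T$, and $(a,b)$ is the only reversed pair involving $a$ or $b$.*
2. *After a cheap history, $\|v\|_{V_t}^2\lesssim\min\{t,R\}+t\ell^2$, and $\|f\|_{V_t}^2\lesssim R$ for every unit vector $f$ orthogonal to $a$ and $b$.*
3. *The pair $(a,b)$ is hidden at all times.*

**Proof.** Put $n=R/g$. By (5), $R/T\ll g$ and $R/T\ll n^{-\alpha}$. Also $w'\le w\ll\ell$.

*Claim 1.* For $x\ne a,b$, inequality (6) gives $\|x-a\|^2\le4\theta_0^\top(a-x)+8(1-\theta_0^\top a)$. Hence

$$\theta_0^\top(a-x)\gtrsim\ell^2+\|x-a\|^2 .$$

Because $w\|x-a\|\ll\ell^2+\|x-a\|^2$, the same bound holds with $\theta$ or $\theta'$ in place of $\theta_0$. Under either parameter, the utilities of $a$ and $b$ differ by at most $g\ll\ell^2$, so they are strictly the two best items. Finally, $\Delta(b)=g$, $\Delta'(a)=R/T$, and all other gaps are $\gtrsim\ell^2$.

*Claim 2.* A cheap history contains $b$ at most $\min\{t,n\}$ times, and $\|x-a\|^2\lesssim\Delta(x)$ for every other item. Using $(f^\top x)^2\le2(f^\top a)^2+2(f^\top(x-a))^2$, we obtain for $\|f\|\le2$ that

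$$\|f\|_{V_t}^2\lesssim R+t(f^\top a)^2+\min\{t,n\}\,(f^\top(b-a))^2.\tag{10}$$

Both bounds follow, since $|v^\top a|=|v^\top(a-\theta_0)|\lesssim\ell$ and $\|v\|_{V_t}^2\le t$.

*Claim 3.* It suffices to show $U_t(a,b)\gtrsim n^{-\alpha}$. For $t\le n$, the bound $V_t\preceq tI$ gives $U_t(a,b)\ge\|a\|t^{-\alpha}\ge n^{-\alpha}/2$. For $t>n$, take

$$f_0=v-\frac{v^\top a}{\theta_0^\top a}\,\theta_0 .$$

Then $f_0^\top a=0$ and $|f_0^\top b|=\|a-b\|$. By (10), $\|f_0\|_{V_t}^2\lesssim R+n\ell^2\lesssim n\ell^2$. Thus $U_t(a,b)\ge t^\gamma\|b\|_{V_t^{-1}}\gtrsim n^{\gamma-1/2}=n^{-\alpha}$. ∎

## B Omitted Proofs in Section 4.2

**Lemma 8 (calibration).** *Let $R=T^\rho$ with $0<\rho<1$. Suppose every cap $C(\theta,r_0)$ contains an item, where $r_0=o(1)$. Suppose also that for all orthonormal $u,v$ there are items with $v^\top(x-y)\ge1/2$ and $|u^\top(x-y)|\le w_0$. Then in $O(R)$ rounds the system can ensure $V_t\succeq RI/2$ and find a unit vector $\hat\theta$ with $\|\hat\theta-\theta_*\|\le\delta$, for a known $\delta\lesssim R^{-\alpha}+w_0$.*

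**Proof.** For each standard basis vector $e_i$, train $\lceil R\rceil$ times on an item of $C(e_i,r_0)$. This gives $V_t\succeq RI/2$. During the next $O(\log T)$ rounds, $2cU_t$ is at most a known $\tau_0\lesssim R^{-\alpha}$. Set $\delta=25(\tau_0+w_0)$.

For distinct unit vectors $\phi,\phi'$, apply the hypothesis with $v$ along $\phi-\phi'$ and $u$ along $\phi+\phi'$ (any $u\perp v$ if this sum vanishes). We get items with

$$\phi^\top(x-y),\ \ \phi'^\top(y-x)\ \ge\ \|\phi-\phi'\|/4-w_0 .$$

A *match* displays these items. It is won by $\phi$ if the user takes $x$, and by $\phi'$ otherwise.

Suppose $\theta_*$ is known to within $r>\delta$, starting from $r=2$. Take an $(r/100)$-net of the possible unit vectors, of size $O(1)$. Play a match between every two net points more than $r/4$ apart. The point nearest $\theta_*$ wins all its matches by (4), because $r/16-w_0-r/50>\tau_0$. Every undefeated point is therefore within $r/4$ of it, and within $r/2$ of $\theta_*$. Repeating this $O(\log T)$ times proves the lemma. ∎

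**Proof of Theorem 2, part 1.** The catalog is an $\epsilon$-cover for $\epsilon=T^{-2\alpha/3}$. Let $R=T^{1-\alpha}$. Items within $\epsilon$ of $\pm v/2$ show that Lemma 8 applies with $r_0=\sqrt\epsilon$ and $w_0=2\epsilon$. It gives $\delta\ll\sqrt\epsilon$. Let $S$ be the set of items that are best for some unit vector within $\delta$ of $\hat\theta$. By (6), $a_*\in S\subseteq C(\theta_*,2\sqrt\epsilon)$.

Run phases $m=\lceil R\rceil,2\lceil R\rceil,4\lceil R\rceil,\dots$. In each, choose a basis $b_1,\dots,b_k\in S$ of $\operatorname{span}S$ of maximal volume. By Cramer's rule, every item of $S$ has coordinates in $[-1,1]$ in this basis. Train $m$ times on each $b_i$.

We estimate each ratio $\mu_i=\theta_*^\top b_i/\theta_*^\top b_1\in[1-5\epsilon,1+5\epsilon]$, for $i\ge2$, by bisection. For a trial value $\mu$ in this interval, let $z=b_i-\mu b_1\neq0$, so that $\|z\|=O(\sqrt\epsilon)$ and $\|z\|_{V_t^{-1}}\le3/\sqrt m$. Display items $x,y$ within $\epsilon$ of $\pm z/(2\|z\|)$. Since $t\lesssim m$ and $t^\gamma\le\sqrt R$,

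$$\Big|\theta_*^\top(x-y)-\frac{\theta_*^\top z}{\|z\|}\Big|\le2\epsilon,\qquad U_t(x,y)\lesssim\frac{m^{-\alpha}}{\|z\|}+\epsilon .$$

By (4), the answer gives the sign of $\mu_i-\mu$ unless $|\mu_i-\mu|\le\eta_m$, for a known $\eta_m\lesssim m^{-\alpha}+\epsilon^{3/2}\lesssim m^{-\alpha}$. So $\mu_i$ stays within $\eta_m$ of the bisection interval, and $\lceil\log_2T\rceil$ steps estimate it to within $\eta_m+1/T$.

By linearity, this estimates $\theta_*^\top x/\theta_*^\top b_1$ to within $d(\eta_m+1/T)$ for all $x\in S$. Delete the items whose estimate is more than twice this amount below the largest. Then $a_*$ survives, and all survivors have gap $\lesssim m^{-\alpha}$. The total regret is $\lesssim R+\sum_m m^{1-\alpha}\lesssim T^{1-\alpha}$. ∎

**Proof of Theorem 2, part 2.** Let $\epsilon=\epsilon_0/(2+2\sqrt d)$. Let $\theta_0$ be the unit vector along $e_1+(\epsilon/8)e_2$, and let $v\perp\theta_0$ be a unit vector in $\operatorname{span}(e_1,e_2)$. Define

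$$a,b=(1-\epsilon)\theta_0\pm\sqrt\epsilon\,v,\qquad\mathcal A=\{a,b\}\cup\{x\in\epsilon\mathbb Z^d:\|x\|\le1-2\epsilon\}.$$

For $p\in\mathbb B$, rounding $(1-(2+\sqrt d)\epsilon)p$ to the lattice gives an item within $\epsilon_0$ of $p$. So $\mathcal A$ is an $\epsilon_0$-cover, and $(a,b,\theta_0)$ is an edge at scale $\ell=\sqrt\epsilon$.

The function $h$ is strictly decreasing and $h(\rho_\nu)=3\nu/2$. For $0<\rho<\rho_\nu$, choose $3\nu/2<h'<h(\rho)$ and apply Lemma 7. Here $w\ll\epsilon$, so each of $\theta,\theta'$ is a positive multiple of $e_1+\xi e_2$ for some $0<\xi<\epsilon/4$. Every such vector orders the lattice items lexicographically by their first two coordinates. Hence $(a,b)$ is the only reversed pair, and Lemma 1 gives $\mathcal R(\mathcal A)\ge T^\rho/4$. ∎

**A myopic user for $\gamma=0$.** With $f_0$ and $n$ as in the proof of Lemma 7, the vector $\tilde\theta=\theta'+w'f_0$ is a positive multiple of $\theta_0$. After a cheap history,

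$$\|\tilde\theta-\theta'\|_{V_t}\lesssim w'\ell\sqrt n\lesssim(R/T)\sqrt n\ll1 .$$

Let the user take $\beta\equiv0$ and break ties by habit. Her estimate is a member of $\{\theta,\tilde\theta\}$ within $V_t$-distance $c/2$ of $\hat\theta_t$ if there is one, and $\hat\theta_t$ otherwise. She is rational by (3).

On (3), the vector $\theta$ qualifies when $\theta_*=\theta$, and $\tilde\theta$ qualifies when $\theta_*=\theta'$ and the history is cheap. In this catalog both vectors make her follow the habit, so the proof of Lemma 1 applies.

## C Omitted Proofs in Section 4.3

Put $\bar\ell=\ell\log T$ and $M=(\log T)^{d+1}$, so that $K\bar\ell^{\,d+1}=\Theta(M)$.

**Lemma 9.** *With high probability, every cap $C(\theta,\bar\ell)$ contains an item and every cap $C(\theta,2\bar\ell)$ contains $O(M)$ items.*

**Proof.** Take an $(\bar\ell/2)$-net of the sphere, of size $T^{O(1)}$. At each net point, the caps with parameters $\bar\ell/2$ and $3\bar\ell$ contain $\Theta(M)$ items, except with probability $e^{-\Omega(M)}$ by Chernoff's bound. A union bound and (6) finish the proof. ∎

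**Lemma 10 (yardsticks exist).** *Let $s\le1$ be a fixed power of $T$ such that $w_s:=\log^2T/(K^2s^{2(d-2)})\ll1$. With high probability the following holds for all orthonormal $u,v$ and all $\psi$ with $\|\psi-u\|\le1/10$. There are items $x,y$ within distance $s$ of $\operatorname{span}(u,v)$ such that $v^\top(x-y)\ge1/2$ and $|\psi^\top(x-y)|\le w_s$.*

**Proof.** Fix $(u,v,\psi)$, and let $x_\perp$ be the component of $x$ orthogonal to $u$ and $v$. For $0\le j<\lfloor1/w_s\rfloor$, define

$$X_j^\pm=\Big\{x:\ \pm v^\top x\in[0.3,0.4],\ \ \|x_\perp\|\le \tfrac s4,\ \ \psi^\top x\in\big[\tfrac{jw_s}4,\tfrac{(j+1)w_s}4\big)\Big\}.$$

Their points satisfy $|u^\top x|\le1/3$, so these disjoint sets lie in $\mathbb B$. Each has volume $\Theta(s^{d-2}w_s)$.

First use a Poisson number of items with mean $K/2$. The counts in these sets are then independent, with mean $\Theta(\sqrt{w_s}\log T)=o(1)$. For each $j$, both $X_j^+$ and $X_j^-$ are occupied with probability $\Omega(w_s\log^2T)$. So some $j$ succeeds, except with probability $e^{-\Omega(\log^2T)}$. The same holds for $K$ items, because the Poisson number exceeds $K$ with probability $e^{-\Omega(K)}$.

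A successful $j$ gives the three required bounds with $s/4$, $0.6$ and $w_s/4$ in place of $s$, $1/2$ and $w_s$. Take a union bound over a net of triples with mesh $sw_s/100$ and size $T^{O(1)}$. The slack extends the conclusion to all triples. ∎

**Lemma 11 (the test).** *Assume the conclusion of Lemma 10. Suppose $\|\hat\theta-\theta_*\|\le\delta=o(1)$ and $V_t\succeq RI/2$. Let $a\ne b$ be items of $C(\hat\theta,2\bar\ell)$, each best for some unit vector within $\delta$ of $\hat\theta$, and each consumed at least $m$ times. Put*

$$\tau=4ct^\gamma\Big(\frac{10}{\|a-b\|\sqrt m}+s\sqrt{2/R}\Big),\qquad\omega=8(2w_s+6\delta s+\tau).$$

*There is a test using at most one round that never rejects $b$ if $\theta_*^\top(a-b)\le0$, and always rejects $b$ if $\theta_*^\top(a-b)\ge2\omega\|a-b\|$.*

**Proof.** Let $v=(a-b)/\|a-b\|$ and $q=\theta_*^\top v$. The optimality of $a$ and $b$ for nearby vectors gives $|\hat\theta^\top v|\le\delta$, so $|q|\le2\delta$. If $\omega>\delta$, the test can do nothing and be correct. Assume $\omega\le\delta$.

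Let $u$ be the unit vector along $a-(v^\top a)v$, and let $\psi=\hat\theta+(\omega-\hat\theta^\top v)v$. Both are within $o(1)$ of $\hat\theta$. Display the items $x,y$ given by Lemma 10, and reject $b$ if the user takes $x$.

We have $\|v\|_{V_t^{-1}}\le2/(\|a-b\|\sqrt m)$ and $\|u\|_{V_t^{-1}}\le8/(\|a-b\|\sqrt m)$. Splitting $x$ and $y$ along $u$, $v$ and the orthogonal complement gives $2cU_t(x,y)\le\tau$.

Write $z=x-y=z_uu+z_vv+z_\perp$, where $z_v\in[1/2,2]$ and $\|z_\perp\|\le2s$. From $|\psi^\top z|\le w_s$ and $\psi^\top v=\omega$ we get $|z_u|\le2(w_s+2\omega+2s)$. Also,

$$\theta_*^\top z=\psi^\top z+(q-\omega)z_v+(\theta_*-\hat\theta)^\top(z_uu+z_\perp).$$

Since $\delta\le1/32$, it follows that

$$|\theta_*^\top z-(q-\omega)z_v|\le2w_s+6\delta s+\omega/8=\omega/4-\tau .$$

Thus $q\le0$ implies $\theta_*^\top z<-\tau$, and $q\ge2\omega$ implies $\theta_*^\top z>\tau$. Now apply (4). ∎

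**Proof of Theorem 4.** *Calibration.* By Lemma 9 and Lemma 10 with $s=1$, Lemma 8 applies. It gives $\delta\lesssim R^{-\alpha}+K^{-2}$ at cost $O(R)$. By (6), $a_*\in S\subseteq C(\hat\theta,\bar\ell+\delta)$. If $x\in S$ is best for $\phi$, with $\|\phi-\hat\theta\|\le\delta$, then

$$\theta_*^\top(a_*-x)\le(\theta_*-\phi)^\top(a_*-x)\lesssim\delta(\ell+\delta).\tag{11}$$

If $\alpha\rho\le\lambda$, then $K^{-2}\le\ell\le R^{-\alpha}$. All gaps in $S$ are then $\lesssim R^{-2\alpha}\le R/T$, and we are done. Otherwise $\delta\ll\ell$, so $S\subseteq C(\hat\theta,2\bar\ell)$ and $|S|\lesssim1$.

*Measurement.* We show that after step 2 all gaps in $S$ are $\lesssim g$. If (C2) holds, this follows from (C1) and (11).

Suppose (C2) fails, so that (C3) holds and $K^{-2}\le g/\ell<R^{-\alpha}$. Then $\delta\lesssim R^{-\alpha}$ and $t_1>R\ell^{-1/\alpha}\ge R/\ell^2$. Use the test with

$$s=\sqrt{R/t_1}\,\big/\,\ell\ \le1 .$$

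The second inequality of (C3) says exactly that $\ell w_s\lesssim g$. In particular $w_s\ll1$, so Lemma 10 applies.

In phase $m$ we have $t\lesssim m\lesssim t_1$. The item $a_*$ is never rejected. Any item that survives its test against $a_*$ has gap

$$\lesssim\ \ell w_s+\ell\delta s+m^{-\alpha}+\frac{\ell s\,m^\gamma}{\sqrt R}\ \lesssim\ g+\frac{R^\gamma}{\sqrt{t_1}}+m^{-\alpha}+\frac{m^\gamma}{\sqrt{t_1}}\ \lesssim\ m^{-\alpha}.$$

After the last phase this is $\lesssim g$. Since $\rho\ge1-\alpha$ and $g\ge R/T$, we have $t_1\le(T/R)^{1/\alpha}=n$. The phases therefore cost $\lesssim R+t_1^{1-\alpha}=R+t_1g\le2R$.

*Resolution.* Training in step 3 costs $\lesssim ng=R$. If $n=T$, the run ends during this training. Otherwise $n^{-\alpha}=R/T$. Since $n\ge R$, the tournament takes place at times $t\lesssim n$, and by (4) each match loses utility $\lesssim n^{-\alpha}$. There are $\lesssim1$ matches, so committing to the winner costs $\lesssim R$. ∎

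## D Omitted Proofs in Section 4.4

Put $\zeta=M^{-4}$.

**Lemma 12.** *Suppose $K^2s^{2(d-2)}\bar w\ll1$. With high probability the catalog has an edge $(a,b,\theta_0)$ at scale $\ell$, with $\|a-b\|\ge\zeta\bar\ell$, and with the following property. No two other items $x,y$ within distance $s$ of $P=\operatorname{span}(a,b)$ satisfy $|\theta_0^\top(x-y)|\le\bar w$.*

**Proof.** Let $\Gamma$ be a short arc of the unit circle in $\operatorname{span}(e_1,e_2)$, starting at $e_1$, whose endpoints are $4\bar\ell$ apart. Call two distinct items $a,b$ *eligible* if $\theta_0^\top a=\theta_0^\top b\ge1-\bar\ell^2$ for some $\theta_0\in\Gamma$. Almost surely this $\theta_0$ is unique. Both eligibility and $\theta_0$ depend on $a,b$ alone.

By Lemma 9 and (6), a best item for $\theta$ lies within $\sqrt2\,\bar\ell$ of $\theta$. So no item is best at both ends of $\Gamma$. The sets on which the individual items are best form a finite closed cover of $\Gamma$, and by connectedness two of them meet. This gives an eligible pair whose items are both best for its $\theta_0$.

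It remains to exclude three defects for all eligible pairs at once. These pairs lie in $C(e_1,5\bar\ell)$, so their expected number is $O(M^2)$. Conditionally on one of them, the other items are independent and uniform.

1. *The items are too close.* Given $a$, the part of that cap within $\zeta\bar\ell$ of $a$ has volume $O((\zeta\bar\ell)^{d-1}\bar\ell^2)$. The expected number of eligible pairs with $\|a-b\|<\zeta\bar\ell$ is thus $O(\zeta M^2)$.
2. *A third item nearly ties.* The set $\{x\in\mathbb B:0\le\theta_0^\top(a-x)\le\zeta\bar\ell^2\}$ has volume $O(\zeta\bar\ell^{\,d+1})$. The expected number of such triples is $O(\zeta M^3)$.
3. *A yardstick lies near $P$.* An item $x$ is within $s$ of $P$ with probability $O(s^{d-2})$. The projection of $\theta_0$ on $P$ has norm at least $\theta_0^\top a\ge1/2$. So, given $x$ and the component of $y$ orthogonal to $P$, the condition $|\theta_0^\top(x-y)|\le\bar w$ confines $y$ to a planar strip of width at most $4\bar w$. The expected number of such quadruples is $O(M^2K^2s^{2(d-2)}\bar w)$.

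All three expectations tend to zero. ∎

**Proof of Theorem 5.** Let $R=T^\rho$ and $h=h(\rho)$. The exponent $\rho$ is infeasible. We verify the hypotheses of Lemma 1 on the event of Lemma 9. Note that $1/(1+2\alpha)\le1-\alpha$.

**Case 1: $h\le2\lambda$.** Here (C1) holds. If $\rho\ge1/(1+2\alpha)$, then $h\le1-\rho\le2\alpha\rho$, and averaging with $h\le2\lambda$ gives (C2). That would make $\rho$ feasible. So $\rho<1/(1+2\alpha)$ and $h=1-\rho$, which give

$$\ell^2\le R/T\ll R^{-2\alpha}.$$

In (7), take $\theta_0=e_1$, $v=e_2$ and $w=w'=3\sqrt{R/T}\log T$. By (6), $\|x-\theta\|^2\le2\Delta(x)+2\bar\ell^2$. Thus $\Delta(x)<R/T$ implies $\|x-\theta\|<w$, and likewise for $\theta'$. Since $\|\theta-\theta'\|=2w$, no item has both gaps below $R/T$.

Moreover, $(v^\top x)^2\le2\|x-\theta\|^2+2w^2\lesssim\Delta(x)+R/T$. A cheap history therefore has $\|v\|_{V_t}^2\lesssim\min\{t,R\}$, and

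$$w\,t^{-\gamma}\|v\|_{V_t}\lesssim\sqrt{R/T}\,R^\alpha\ll1 .$$

By (9), all reversed pairs are hidden.

**Case 2: $h>2\lambda$.** If $\rho<1/(1+2\alpha)$, then $h=1-\rho>2\alpha\rho$. In that case (C2) fails by averaging, and (C3) fails because $\rho<1-\alpha$. So for every infeasible $\rho$ in this case, either (C1) fails or both (C2) and (C3) fail.

Choose $2\lambda<h''<h'<h$ sufficiently close to $h$. Put $g=T^{-h'}\ll\ell^2$ and $\bar w=4g/(\zeta\bar\ell)\lesssim g/\ell$. We apply Lemma 7 to the edge from Lemma 12, with $s$ specified below. It remains to handle reversed pairs $(x,y)$ disjoint from $\{a,b\}$. By (8), such pairs have $|\theta_0^\top(x-y)|\le4w\le\bar w$.

*Suppose (C1) fails.* We may take $h'>\lambda+2\kappa$, so that $K^2\bar w\ll1$. Every item is within distance $1$ of $P$, so Lemma 12 with $s=1$ shows that there are no such pairs.

*Suppose (C2) and (C3) fail.* We may take $h'>\lambda+\alpha\rho$. Let $t_2=T^{h''/\alpha}$. For $t\le t_2$, Lemma 7 gives

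$$w\,t^{-\gamma}\|v\|_{V_t}\lesssim\frac g\ell\big(R^\alpha+t_2^\alpha\ell\big)=T^{\lambda+\alpha\rho-h'}+T^{h''-h'}\ll1 .$$

By (9), all reversed pairs are hidden up to time $t_2$.

If $\rho<1-\alpha$, then $h>\alpha$ and we may take $h''>\alpha$. Then $t_2>T$ and we are done. Only the existence of the edge was used, so any admissible parameters in Lemma 12 suffice.

Otherwise the second inequality of (C3) fails. By continuity we may assume

$$h'+(d-2)(h''/\alpha-\rho-2\lambda)>\lambda+2\kappa .$$

For $s=\sqrt{R/t_2}/\ell$, this says $K^2s^{2(d-2)}\bar w\ll1$. By Lemma 12, each remaining reversed pair has an item at distance more than $s$ from $P$. Apply Claim 2 of Lemma 7 to the unit vector along that item's component orthogonal to $P$. For $t>t_2$ we get

$$U_t(x,y)\gtrsim\frac{t_2^\gamma\,s}{\sqrt R}=\frac{t_2^{-\alpha}}\ell\gg\frac g\ell\gtrsim w .$$

By (8), $\theta'^\top(y-x)\le6w$, so the pair is hidden.

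In every case, Lemma 1 gives $\mathcal R(\mathcal A)\ge R/4$. The convergence statement follows from Theorem 4. ∎

**Proof of Corollary 6.** *Claim 1.* For $\alpha=1/2$ and $\rho\ge1/2$, we have $h=2-3\rho$. Condition (C2) says $h/\alpha-\rho-2\lambda\le0$, so (C1) and (C2) together imply (C3). Feasibility therefore reduces to $\rho\ge1/2$, (C1) and (C3). The last two read $3\rho\ge2-(2d+3)\lambda$ and $(7d-11)\rho\ge4d-6-(4d-1)\lambda$.

*Claim 2.* Feasibility is monotone in $\rho$. At $\rho=1-\alpha$ we have $h=\alpha$, and the three conditions become $\lambda\ge\alpha/(2d+3)$, $\lambda\ge\alpha^2$ and $\lambda\ge\alpha(d-1)/(4d-1)$. A feasible $\rho<1-\alpha$ must satisfy (C2), which forces $\lambda>\alpha^2$.

*Claim 3.* As $d\to\infty$, we have $\lambda\to0$. Both (C2) and the second inequality of (C3), after division by $d$, tend to $h\le\alpha\rho$. This is equivalent to $\rho\ge1/(1+\alpha+\alpha^2)$, a value larger than $1-\alpha$. In that range, (C1) tends to $\rho\ge(1-2\alpha\kappa)/(1+\alpha)$. ∎
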